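# The Modified Liu-Storey Projection Algorithm for Monotone Equations That Need Not Have a Solution

Claude

*Autonomous unpublished manuscript*

**Abstract**

The convergence theory of conjugate gradient projection methods for a monotone equation $g(x)=0$ assumes that a solution exists. We remove this assumption for the modified Liu-Storey algorithm of Hu and Wei. If $g$ is uniformly continuous, the unchanged algorithm terminates for every positive tolerance if and only if $\inf\|g\|=0$. The number of iterations is bounded in terms of the distance to an approximate solution. For the same maps and a different line search, $\liminf\|g(x_k)\|$ is within a constant factor of $\inf\|g\|$. Two examples in $\Re^3$ show that the result for the unchanged algorithm fails if the residual is tested only at the iterates $x_k$, or if uniform continuity is replaced by local Lipschitz continuity.

**Mathematics Subject Classification:** 65K05, 65H10, 47H05

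**Keywords:** nonlinear monotone equations; conjugate gradient method; approximate solutions; global convergence

## 1 Introduction

We study the system

$$g(x)=0,\quad x\in\Re^n, \tag{1}$$

for a continuous map $g:\Re^n\to\Re^n$ that is monotone, meaning $(g(x)-g(x'))^T(x-x')\ge 0$ for all $x,x'$. Put

$$\delta_*=\inf_{x\in\Re^n}\|g(x)\|.$$

A solver is asked for a point with $\|g(x)\|\le\epsilon$. Such points exist for every $\epsilon>0$ exactly when $\delta_*=0$, which is weaker than solvability of (1). For example, the gradient of the logistic loss on strictly separable data is monotone and Lipschitz continuous and has $\delta_*=0$, but it has no zero.

Many derivative-free methods for (1) combine a cheap direction with the hyperplane projection of Solodov and Svaiter [13]; see [8, 16]. Hu and Wei [5] used a modified Liu-Storey (MLS) direction. Their main result [5, Theorem 2.4] is that

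$$\liminf_{k\to\infty}\|g(x_k)\|=0 \tag{2}$$

if $g$ is Lipschitz continuous and (1) has a solution. Lipschitz continuity is known to be unnecessary for methods of this type [3, 4, 13]. For the projection method with direction $-g(x_k)$, the analysis of Yoon et al. [14] gives an $O(\|x_0-x^*\|^2\epsilon^{-2/\nu})$ iteration bound when $g$ is $\nu$-Hölder continuous. All these results need a solution $x^*$, because their proofs rest on the decrease of $\|x_k-x^*\|$. Replacing $x^*$ by a fixed approximate solution $u$ creates an error proportional to $\|g(u)\|\,\|x_k-u\|$, and $\delta_*=0$ does not make this product small.

Residuals in the absence of solutions are well understood for averaged nonexpansive iterations, including the exact proximal point method [1, 2, 11]. That theory does not cover the MLS algorithm, whose step has memory and depends discontinuously on $x_k$. We know of no earlier termination theorem for conjugate gradient projection methods that dispenses with a solution.

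In this paper we compare $x_k$ with a moving point. It is a proximal sequence that starts at an approximate solution and uses the step sizes produced by the projections. Comparison with proximal sequences is a classical device in the theory of evolution equations [7, 12]. Here the orthogonality of the projection leaves an error that does not depend on the distance between the two sequences. We obtain the following results.

- For uniformly continuous $g$, the MLS algorithm terminates for every $\epsilon>0$ if and only if $\delta_*=0$ (Theorem 2.5). This follows from an explicit iteration bound (Theorem 2.4), which also recovers the known convergence theorem for solvable continuous equations.
- For uniformly continuous $g$ and a line search of the type used in [14], (2) itself holds if and only if $\delta_*=0$. The bound $O(\|x_0-x^*\|^2\epsilon^{-2/\nu})$ for Hölder maps then remains true with $x^*$ replaced by any point whose residual is at most a fixed fraction of $\epsilon$ (Theorem 2.6).
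- With the original line search, the small residuals may occur only at the line search points $z_k$, which the algorithm also tests. Indeed, (2) can fail for a Lipschitz map with $\delta_*=0$ (Proposition 3.1). Termination itself can fail for a bounded, locally Lipschitz gradient map with $\delta_*=0$ (Proposition 3.2).

The improvement lies in the hypotheses and in the distance that enters the bounds. We do not improve the order in $\epsilon$, for which anchored methods are better on solvable Lipschitz problems [15].

Section 2 states the algorithm and proves the convergence results. Section 3 contains the two counterexamples, and Section 4 concludes.

## 2 Algorithm

Write $g_k=g(x_k)$ and $y_k=g_{k+1}-g_k$. The modification in [5] of the Liu-Storey direction [9] is $d_0=-g_0$ and

$$d_{k+1}=-g_{k+1}+\frac{(g_{k+1}^Ty_k)\,d_k-(d_k^Tg_{k+1})\,y_k}{\max\{\gamma\|d_k\|\|y_k\|,\ d_k^Ty_k,\ -d_k^Tg_k\}}. \tag{3}$$

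We recall the method, allowing $\epsilon=0$ so that infinite runs can be discussed.

**Algorithm 2.1** (Hu and Wei [5]).

Step 0: Take $x_0\in\Re^n$, $\rho\in(0,1)$, $\gamma,\sigma,s>0$ and $\epsilon\ge0$. Set $k=0$.

Step 1: If $\|g_k\|\le\epsilon$, return $x_k$. Otherwise form $d_k$ from (3).

Step 2: Let $\alpha_k$ be the largest $\alpha\in\{s,s\rho,s\rho^2,\dots\}$ with

$$-g(x_k+\alpha d_k)^Td_k\ge\sigma\alpha\|g(x_k+\alpha d_k)\|\,\|d_k\|^2. \tag{4}$$

Step 3: Set $z_k=x_k+\alpha_kd_k$ and $v_k=g(z_k)$.

Step 4: If $\|v_k\|\le\epsilon$, return $z_k$. Otherwise perform the projection step

$$x_{k+1}=x_k-t_kv_k,\qquad t_k=\frac{v_k^T(x_k-z_k)}{\|v_k\|^2}. \tag{5}$$

Step 5: Increase $k$ by one and repeat from Step 1.

Continuity and monotonicity of $g$ are assumed throughout. The following assumption is used only where it is named.

**Assumption A.** The map $g$ is uniformly continuous on $\Re^n$.

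Put $\kappa=1+2/\gamma$. The first lemma is [5, Lemma 2.1]. It is algebraic and holds for any sequence of nonzero vectors $g_k$.

**Lemma 2.1.** *The directions (3) satisfy*

$$g_k^Td_k=-\|g_k\|^2,\qquad \|g_k\|\le\|d_k\|\le\kappa\|g_k\|. \tag{6}$$

*Proof.* The case $k=0$ is clear. If (6) holds for $k$, the denominator in (3) is at least $\|g_k\|^2>0$. The numerator is orthogonal to $g_{k+1}$ and has norm at most $2\|g_{k+1}\|\|d_k\|\|y_k\|$. This gives the equality and the upper bound for $k+1$. The lower bound follows from the Cauchy-Schwarz inequality. □

**Lemma 2.2.** *Let $g_k\ne0$ and $\alpha>0$, and suppose that $z=x_k+\alpha d_k$ satisfies*

$$\|g(x_k+\alpha d_k)-g_k\|\le\frac{\|g_k\|}{3\kappa}. \tag{7}$$

*Then*

$$\|g(z)\|\ge\frac23\|g_k\|,\qquad -g(z)^Td_k\ge\frac{\|g(z)\|\,\|d_k\|}{2\kappa}. \tag{8}$$

*If also $\alpha\|d_k\|\le1/(2\sigma\kappa)$, then (4) holds. In particular, Step 2 is finite.*

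*Proof.* Since $\kappa\ge1$, (7) gives $\frac23\|g_k\|\le\|g(z)\|\le\frac43\|g_k\|$. By (6) and (7),

$$-g(z)^Td_k\ge\|g_k\|^2-\frac{\|g_k\|\|d_k\|}{3\kappa}\ge\frac{2\|g_k\|\|d_k\|}{3\kappa}\ge\frac{\|g(z)\|\|d_k\|}{2\kappa}.$$

This implies (4) when $\sigma\alpha\|d_k\|\le1/(2\kappa)$. By continuity, both conditions hold for all small $\alpha$. □

For each projection step put

$$r_k=\|x_k-z_k\|,\qquad \Delta_k=t_k\|v_k\|,\qquad e_k=x_{k+1}-z_k.$$

By (5), $x_k-z_k=t_kv_k+e_k$ is an orthogonal decomposition, so

$$v_k^Te_k=0,\qquad\|e_k\|\le r_k,\qquad\Delta_k\le r_k. \tag{9}$$

Multiplying (4) by $\alpha_k/\|v_k\|$ gives

$$\Delta_k\ge\sigma r_k^2>0. \tag{10}$$

By Minty's theorem [10], $I+tg$ is a bijection of $\Re^n$ for every $t>0$. Hence, for any $u\in\Re^n$, we can define

$$u_0=u,\qquad u_{k+1}=u_k-t_kg(u_{k+1}),\qquad D_k=\|x_k-u_k\|^2. \tag{11}$$

This sequence is used only in the analysis. The next lemma replaces the usual estimate of the distance to a solution.

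**Lemma 2.3.** *Consider projection steps (5) with $t_k>0$. Let $u\in\Re^n$ and $\delta=\|g(u)\|$. Then $\|u_{k+1}-u_k\|\le t_k\delta$, and the following hold.*

*(i) $D_{k+1}\le D_k+r_k^2$.*

*(ii) If $8\delta r_k\le\|v_k\|\Delta_k$, then $D_{k+1}\le D_k-\frac12\Delta_k^2$.*

*Proof.* Let $w_k=g(u_{k+1})$. Monotonicity at $u_k$ and $u_{k+1}$ gives $(g(u_k)-w_k)^Tw_k\ge0$. Hence $\|w_k\|\le\|g(u_k)\|\le\dots\le\delta$, which proves the first claim.

From (5) and (11),

$$x_k-u_k=(x_{k+1}-u_{k+1})+t_k(v_k-w_k).$$

Also $x_{k+1}-u_{k+1}=(z_k-u_{k+1})+e_k$, and monotonicity gives $(v_k-w_k)^T(z_k-u_{k+1})\ge0$. Taking squared norms, we obtain

$$D_{k+1}\le D_k-t_k^2\|v_k-w_k\|^2-2t_k(v_k-w_k)^Te_k. \tag{12}$$

The right side equals $D_k+\|e_k\|^2-\|t_k(v_k-w_k)+e_k\|^2$, which proves (i).

Under the hypothesis of (ii),

$$t_k\|w_k\|\le t_k\delta\le\frac{\Delta_k^2}{8r_k}\le\frac{\Delta_k}{8}.$$

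Thus $t_k\|v_k-w_k\|\ge\frac78\Delta_k$. By (9),

$$-2t_k(v_k-w_k)^Te_k=2t_kw_k^Te_k\le\tfrac14\Delta_k^2.$$

Since $\frac{49}{64}-\frac14>\frac12$, (ii) follows from (12). □

We now bound the number of iterations. Neither a solution nor Assumption A is required.

**Theorem 2.4.** *Let $\epsilon>0$, $u\in\Re^n$, $R=\|x_0-u\|$ and $\delta=\|g(u)\|$. Suppose that $r>0$ satisfies*

$$r\le\min\Big\{s\epsilon,\frac{\rho}{2\sigma\kappa}\Big\},\qquad\delta\le\frac{\sigma r\epsilon}{8}, \tag{13}$$

*and that*

$$\|g(x)-g(x')\|\le\frac{\epsilon}{3\kappa}\quad\text{whenever}\quad\|x-u\|\le R+\frac{2\delta R^2}{\sigma\epsilon r^2},\quad\|x-x'\|\le\frac r\rho. \tag{14}$$

*Then Algorithm 2.1 returns a point with residual at most $\epsilon$ after at most $2R^2/(\sigma^2r^4)$ projection steps.*

*Proof.* If projection step $k$ is performed, then $\|g_k\|>\epsilon$ and $\|v_k\|>\epsilon$. We show by induction that each such step satisfies

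$$\Delta_k\ge\sigma r^2,\qquad D_{k+1}\le D_k-\tfrac12\Delta_k^2. \tag{15}$$

Suppose that (15) holds for all earlier steps. Then $D_k\le R^2$ and $\sum_{j<k}\Delta_j^2\le2R^2$. By Lemma 2.3,

$$\|u_k-u\|\le\delta\sum_{j<k}t_j\le\frac\delta\epsilon\sum_{j<k}\Delta_j\le\frac{\delta}{\sigma\epsilon r^2}\sum_{j<k}\Delta_j^2\le\frac{2\delta R^2}{\sigma\epsilon r^2}.$$

Hence (14) applies with $x=x_k$.

Suppose that $r_k<r$. Since $s\|d_k\|>s\epsilon\ge r$, we have $\alpha_k<s$, so the trial step $\alpha_k/\rho$ was rejected. Its trial point is at distance $r_k/\rho<r/\rho\le1/(2\sigma\kappa)$ from $x_k$, and it satisfies (7) by (14). By Lemma 2.2 it would have been accepted, a contradiction.

Therefore $r_k\ge r$, and (10) gives $\Delta_k\ge\sigma r^2$. By (13) and (10),

$$8\delta r_k\le\sigma r\epsilon r_k\le\|v_k\|\,\sigma r_k^2\le\|v_k\|\Delta_k.$$

Lemma 2.3(ii) completes the induction. Summing (15) over $N$ projection steps gives $N\sigma^2r^4/2\le R^2$. □

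Part (i) of the next theorem is the main result. Part (ii) is the known type of result [3, 4, 13], and it contains [5, Theorem 2.4].

**Theorem 2.5.** *Fix any $x_0$ and any parameters $\rho,\gamma,\sigma,s$.*

*(i) Under Assumption A the following are equivalent.*

- *(a) $\delta_*=0$.*
- *(b) Algorithm 2.1 terminates for every $\epsilon>0$.*
- *(c) With $\epsilon=0$, Algorithm 2.1 either returns a solution or satisfies $\liminf_{k\to\infty}\|g(z_k)\|=0$.*

*(ii) If (1) has a solution, then, without Assumption A, Algorithm 2.1 with $\epsilon=0$ either returns a solution or generates a sequence $\{x_k\}$ converging to one.*

*Proof.* (i) Assume (a) and fix $\epsilon>0$. By Assumption A, choose $r$ so small that the first inequality in (13) holds and the estimate in (14) holds for all $x\in\Re^n$. Then choose $u$ with $\|g(u)\|\le\sigma r\epsilon/8$. Theorem 2.4 gives (b).

Assume (b), and suppose that the run with $\epsilon=0$ is infinite. Before termination the iterates do not depend on $\epsilon$, and all $g_k$ and $v_k$ are nonzero. Hence

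$$\liminf_{k\to\infty}\min\{\|g_k\|,\|v_k\|\}=0. \tag{16}$$

If $g_k\to0$ along a subsequence, then $r_k\le s\kappa\|g_k\|\to0$ along it, and so $v_k\to0$ along it by Assumption A. Thus (c) holds. Clearly (c) implies (a).

(ii) Let $u$ be any solution, so that $\delta=0$ and $u_k=u$. Since $g$ is uniformly continuous on bounded sets, Theorem 2.4 applies for every $\epsilon>0$. Hence an infinite run satisfies (16). By Lemma 2.3(ii) and (10), $\|x_k-u\|$ is nonincreasing and $r_k\to0$. By (16), some cluster point of $\{x_k\}$ is therefore a solution. Taking this point as $u$ shows that the whole sequence converges to it. □

**Remark 1.** Let $g$ be Lipschitz continuous with constant $L>0$, and let $0<\epsilon\le1$. In Theorem 2.4 we may take $r=c_0\epsilon$ with $c_0=\min\{s,\rho/(2\sigma\kappa),\rho/(3\kappa L)\}$. The number of projection steps is then at most $2\|x_0-u\|^2/(\sigma^2c_0^4\epsilon^4)$ for every $u$ with $\|g(u)\|\le\sigma c_0\epsilon^2/8$.

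**Remark 2.** Theorem 2.4 also covers some unsolvable equations outside Assumption A. Suppose that, for some $a\ge0$ and $L>0$,

$$\|g(x)-g(x')\|\le L(1+\|x\|)^a\|x-x'\|\ \text{ for }\|x-x'\|\le1,\qquad\inf_u\,(1+\|u\|)^{1+2a}\|g(u)\|=0.$$

Then Algorithm 2.1 terminates for every $\epsilon>0$. Indeed, $R\le(1+\|x_0\|)(1+\|u\|)$. So for a small constant $c_1$ independent of $u$, the choice $r=c_1(1+\|u\|)^{-a}$ gives the first inequality in (13), and gives the estimate in (14) on the ball $\|x-u\|\le2R$. Choosing $u$ with $(1+\|u\|)^{1+2a}\|g(u)\|$ small then ensures $\delta\le\sigma r\epsilon/8$ and $2\delta R\le\sigma\epsilon r^2$.

Proposition 3.1 below shows that $z_k$ cannot be replaced by $x_k$ in Theorem 2.5(i). A different line search makes this possible. The test (7) is a version, for conjugate gradient directions, of the "critical condition" in [14].

**Algorithm 2.2.** This is Algorithm 2.1 with (7) in place of (4) in Step 2.

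By continuity and Lemma 2.2, its line search is finite and $t_k>0$.

**Theorem 2.6.** *Let Assumption A hold, and run Algorithm 2.2 with $\epsilon=0$. Given $\eta>0$, choose $r\in(0,s\eta]$ such that $\|g(x)-g(x')\|\le\eta/(3\kappa)$ whenever $\|x-x'\|\le r/\rho$.*

*(i) If $\|g(u)\|\le\eta/(24\kappa)$, then $\|g_k\|\le\eta$ for some $k\le8\kappa^2\|x_0-u\|^2/r^2$.*

*(ii) If the run is infinite, then*

$$\delta_*\le\liminf_{k\to\infty}\|g_k\|\le24\kappa\,\delta_*.$$

*In particular, (2) holds if and only if $\delta_*=0$.*

*(iii) If the run is infinite and $\delta_*=0$, then $\frac1N\,\#\{k<N:\|g_k\|>\eta\}\to0$ as $N\to\infty$.*

*Proof.* By (8), $\|v_k\|\ge\frac23\|g_k\|$ and $\Delta_k\ge r_k/(2\kappa)$. Hence

$$\|v_k\|\Delta_k\ge\frac{\|g_k\|\,r_k}{3\kappa}.$$

If $\|g_k\|>\eta$, then $r_k\ge r$. Otherwise $\alpha_k<s$, and the rejected trial step $\alpha_k/\rho$ would satisfy (7).

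Let $u$ satisfy $\delta=\|g(u)\|\le\eta/(24\kappa)$. Lemma 2.3 and the bound $r_k\le s\kappa\|g_k\|$ give

$$D_{k+1}-D_k\le\begin{cases}-r^2/(8\kappa^2),&\text{if }\|g_k\|>\eta,\\ 0,&\text{if }24\kappa\delta\le\|g_k\|\le\eta,\\ (24s\kappa^2\delta)^2,&\text{if }\|g_k\|<24\kappa\delta.\end{cases} \tag{17}$$

Since $D_k\ge0$, the first case proves (i). It also shows that $\|g_k\|>\eta$ cannot hold for all large $k$. A suitable $u$ exists for every $\eta>24\kappa\delta_*$, which proves the upper bound in (ii). The lower bound is trivial.

Summing (17) gives

$$\frac{\#\{k<N:\|g_k\|>\eta\}}{N}\le\frac{8\kappa^2}{r^2}\Big(\frac{\|x_0-u\|^2}{N}+(24s\kappa^2\delta)^2\Big).$$

Letting $N\to\infty$ and then choosing $u$ with $\delta$ arbitrarily small proves (iii). □

If $g$ is Hölder continuous with exponent $\nu\in(0,1]$ and constant $L$, we may take $r=\min\{s\eta,\rho(\eta/(3\kappa L))^{1/\nu}\}$. For $\eta\le1$ the bound in (i) is then $O(\|x_0-u\|^2\eta^{-2/\nu})$. Every solution is an admissible $u$, but an admissible $u$ can be arbitrarily closer to $x_0$. For example, $g(x)=\max\{x,0\}+\lambda^2x+\lambda$ on $\Re$, with $\lambda>0$ small, has $g(0)=\lambda$, while its only zero is $-1/\lambda$.

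**Remark 3.** The proofs use (3) only through $-g_k^Td_k\ge\|g_k\|^2$ and $\|d_k\|\le\kappa\|g_k\|$. After rescaling $d_k$ and $s$, Theorems 2.4-2.6 therefore apply to any directions with $-g_k^Td_k\ge c\|g_k\|^2$ and $\|d_k\|\le C\|g_k\|$ for constants $c,C>0$.

## 3 Counterexamples

This section shows that two features of Theorem 2.5(i) cannot be dropped. In both problems the parameters $\rho,\gamma,\sigma,s$ are arbitrary and fixed, and the directions are exactly those of (3).

**Problem 1.** The iterates follow a helix, and only the line search points have small residuals.

**Proposition 3.1.** *There are a Lipschitz continuous monotone map $g:\Re^3\to\Re^3$ with $\delta_*=0$ and a point $x_0$ such that Algorithm 2.1 with $\epsilon=0$ runs forever, with $\|g(x_k)\|$ equal to a positive constant.*

*Proof.* We prescribe a run and then interpolate it. Identify $\Re^3$ with $\mathbb C\times\Re$, and let $A=1-i/2$. We choose small positive numbers $\varphi,\lambda,\eta$, in this order. The $O(\cdot)$ constants depend only on $\gamma$.

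*The run.* Put $\xi_k=\lambda e^{ik\varphi}$ and $G_k=(A\xi_k/s,0)$. Define $d_k\in\mathbb C\times\{0\}$ by (3), with $G_k$ in place of $g_k$. The norm $\|G_k\|$ is constant, $\|G_{k+1}-G_k\|\le\varphi\|G_k\|$, and the denominator in (3) is at least $\|G_k\|^2$. By (6), $\|d_k+G_k\|\le2\kappa\varphi\|G_k\|$. Hence $-sd_k=(A_k\xi_k,0)$ with $A_k=A+O(\varphi)$.

Let $h=\lambda\sqrt{\varphi/2}$, and define $h_k>0$ by

$$h_k^2=\lambda^2\Big(\mathrm{Re}\big[(1-e^{i\varphi})\overline{A_k}\big]-|1-e^{i\varphi}|^2\Big)=h^2(1+O(\varphi)).$$

With $p_0=0$ and $p_{k+1}=p_k-h_k$, put

$$x_k=(\xi_k,p_k),\qquad z_k=x_k+sd_k=((1-A_k)\xi_k,p_k),\qquad V_k=\eta2^{-k}(x_k-x_{k+1}).$$

The definition of $h_k$ says that

$$(x_k-x_{k+1})^T(x_k-z_k)=\|x_k-x_{k+1}\|^2=h^2(1+O(\varphi)). \tag{18}$$

Suppose that $g(x_k)=G_k$ and $g(z_k)=V_k$ for all $k$. By (18), the test (4) at $\alpha=s$ reads $\|x_k-x_{k+1}\|\ge\sigma|A_k|^2\lambda^2$, which holds for all $k$ if $\lambda$ is small. Again by (18), the projection (5) gives $x_{k+1}$. So the algorithm produces this run, and $\delta_*=0$ because $V_k\to0$.

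*Interpolation.* We claim that, for some $\beta>0$, any two pairs $(q,P)$ and $(q',P')$ among the $(x_k,G_k)$ and $(z_k,V_k)$ satisfy

$$(P-P')^T(q-q')\ge\beta\|P-P'\|^2. \tag{19}$$

First, $(G_j-G_k)^T(x_j-x_k)=|\xi_j-\xi_k|^2/s=\frac{4s}5\|G_j-G_k\|^2$.

Next, let $j<k$. The complex part of $z_j-z_k$ is $O((k-j)\lambda\varphi)$, and its last coordinate is $(k-j)h(1+O(\varphi))$. Thus, for every $l$,

$$(x_l-x_{l+1})^T(z_j-z_k)=(k-j)h^2(1+O(\varphi)).$$

For small $\varphi$ it follows that

$$(V_j-V_k)^T(z_j-z_k)\ge\tfrac14\eta2^{-j}h^2,\qquad\|V_j-V_k\|\le2\eta2^{-j}h.$$

So (19) holds for these pairs if $\beta\le1/(16\eta)$.

Finally, $|A|\,|1-A|=\sqrt5/4$. For all $j,k$ and small $\varphi$ we therefore have

$$G_j^T(x_j-z_k)\ge\frac{\lambda^2}{s}\Big(1-\frac{\sqrt5}{4}-O(\varphi)\Big)\ge\frac{2\lambda^2}{5s}.$$

Since $p_j-p_k\le p_0-p_k$,

$$V_k^T(x_j-z_k)\le\eta2^{-k}(2\lambda^2\varphi+2kh^2)\le4\eta h^2.$$

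For small $\eta$ this gives $(G_j-V_k)^T(x_j-z_k)\ge\lambda^2/(5s)$, while $\|G_j-V_k\|$ is bounded. This proves (19).

By (19), the map $q\mapsto q-2\beta P$ is nonexpansive on the prescribed points. Kirszbraun's theorem [6] extends it to a nonexpansive map $T$ of $\Re^3$; this way of extending monotone maps goes back to [10]. Then $g=(I-T)/(2\beta)$ is monotone and Lipschitz continuous, and it takes the prescribed values. □

**Problem 2.** The iterates zigzag along a narrowing valley, and no tested residual is small. Thus continuity, which suffices for solvable equations, does not suffice when only $\delta_*=0$ is known.

**Proposition 3.2.** *There are a point $x_0$ and a differentiable convex function $f:\Re^3\to\Re$, bounded below, whose gradient $g$ is bounded and locally Lipschitz continuous and has $\delta_*=0$, such that Algorithm 2.1 with any $\epsilon<1$ satisfies*

$$\|g(x_k)\|=1,\qquad\|g(z_k)\|\ge1\qquad\text{for all }k\ge0.$$

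*Proof.* Write $x=(\xi,p,q)$.

*A function of two variables.* Let $C(b)=b^2+2b^4$ and $K=\{(c,b):0\le b\le\frac12,\ C(b)\le c\le1\}$. With $0\log0=0$, put

$$\phi(\xi,p)=\max_{(c,b)\in K}\Big\{c\xi-bp-\frac{c^2}2-b\log b+b\Big\}.$$

The maximand is strongly concave on the compact convex set $K$, and it vanishes at $(0,0)$. Hence $\phi$ is convex and nonnegative. Its gradient is $(c,-b)$, where $(c,b)$ is the maximizer, and this gradient is bounded and Lipschitz continuous.

Let $\xi<0$ and $p>\log2$. The maximand decreases in $c$, so $c=C(b)\le\frac38$. After this substitution its derivative in $b$ is positive near $0$ and negative at $\frac12$. Therefore

$$\log b+p+C'(b)\,(C(b)-\xi)=0.$$

The derivative of the left side in $b$ is at least $1/b$. This equation and implicit differentiation give

$$b\le e^{-p},\quad|\partial_pb|\le b,\quad|\partial_\xi b|\le4b^2,\quad\text{and}\quad b=e^{-p}(1+O(e^{-p}))\ \text{ for }\xi\in[-3,-1]. \tag{20}$$

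*The first two coordinates.* Take $\xi_0=-1$ and $p_0$ large, and write $E_k=e^{-p_k}$. The constants below are independent of $k$ and $p_0$. Given $\xi_k\in[-2,-1]$ and $p_k\ge p_0$, let $\alpha_k$ be the largest $\alpha\in\{s,s\rho,\dots\}$ such that

$$c\ge\sigma\alpha\sqrt{1+c^2+b^2},\qquad\text{where }(c,-b)=\nabla\phi(\xi_k-\alpha,p_k). \tag{21}$$

By (20), $c\le2E_k^2$ for all $\alpha>0$, and $c\ge E_k^2/2$ for $\alpha\le1$. The square root lies in $[1,2]$. Hence, for large $p_0$,

$$\frac{\rho E_k^2}{4\sigma}\le\alpha_k\le\frac{2E_k^2}{\sigma}\le1. \tag{22}$$

Let $(c_k,-b_k)=\nabla\phi(\xi_k-\alpha_k,p_k)$, and set

$$t_k=\frac{\alpha_kc_k}{1+c_k^2+b_k^2},\qquad\xi_{k+1}=\xi_k-t_kc_k,\qquad p_{k+1}=p_k+t_kb_k.$$

Then $t_k$ lies between two positive multiples of $E_k^4$. Both $E_k-E_{k+1}$ and $\xi_k-\xi_{k+1}$ equal $t_kE_k^2(1+O(E_k))$. By summation, $\xi_{k+1}\ge-1-2E_0\ge-2$, so the recursion continues for all $k$. Moreover $p_k\to\infty$, since otherwise its increments would be bounded away from zero.

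Let $H(\xi,p)=\xi-\phi(\xi,p)$, so that $\nabla H=(1-c,b)$. By (20) and (22), on the segment from $(\xi_k,p_k)$ to $(\xi_{k+1},p_{k+1})$ we have $b=b_k+O(E_k^4)$ and $c=c_k+O(E_k^5)$. Since $c_k=b_k^2+2b_k^4$, the mean value theorem gives

$$H(\xi_k,p_k)-H(\xi_{k+1},p_{k+1})=t_k\big(c_k-c_k^2-b_k^2+O(E_k^5)\big)=t_kE_k^4(1+O(E_k)).$$

Also $E_k^3-E_{k+1}^3=3t_kE_k^4(1+O(E_k))$. Hence $H(\xi_k,p_k)$ decreases to a finite limit $\ell$, and summation shows that $h_k=H(\xi_k,p_k)-\ell$ lies in $[E_k^3/4,\,E_k^3/2]$. The quantities $t_k$, $h_k$ and $\alpha_k$ thus have exact orders $E_k^4$, $E_k^3$ and $E_k^2$. For large $p_0$ we obtain

$$0<h_k-h_{k+1}\le t_k\le\tfrac12h_{k+1},\qquad4h_k\le\alpha_k. \tag{23}$$

Since $\partial_\xi H\ge\frac12$ for $\xi<0$, it follows that

$$H(\xi_k-\alpha,p_k)-\ell\le h_k-\frac\alpha2\le-h_k\qquad\text{for all }\alpha\ge\alpha_k. \tag{24}$$

*The third coordinate.* Choose $q_0\in(0,h_0/2)$ outside the countable set of finite sums $\sum_{j<k}\pm t_j$. Put $q_{k+1}=q_k-t_k\,\mathrm{sign}\,q_k$. Then no $q_k$ is zero, and $|q_{k+1}|\le\max\{|q_k|-t_k,\,t_k\}$. By (23) and induction,

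$$0<|q_k|\le\tfrac12h_k. \tag{25}$$

Let $x_k=(\xi_k,p_k,q_k)$.

*The function $f$.* We smooth $\max\{\xi,\ \phi(\xi,p)+\ell+|q|\}$ without changing it near the points that the algorithm evaluates. For $\omega>0$ define the Huber-type functions

$$\theta(a,\omega)=\max_{|\tau|\le1}\Big\{\tau a+\frac{(1-\tau^2)\omega}{2}\Big\},\qquad M(a,a',\omega)=\frac{a+a'+\theta(a-a',\omega)}2.$$

Both are jointly convex, with bounded and locally Lipschitz gradients. The function $\theta$ is nondecreasing in $\omega$, and $\theta(a,\omega)\ge|a|$, with equality for $|a|\ge\omega$. The function $M$ is nondecreasing in each argument, and $M(a,a',\omega)\ge\max\{a,a'\}$, with equality for $|a-a'|\ge\omega$.

The function $p\mapsto M(j-p,0,1)$ is positive for $p<j+1$ and zero otherwise. Since $p_k\to\infty$, for each integer $j\ge0$ we can choose $a_j\in(0,2^{-j}]$ such that $a_jM(j-p_k,0,1)\le2^{-j-2}|q_k|$ for all $k$. Then

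$$\omega(p)=\sum_{j\ge0}a_jM(j-p,0,1)$$

is positive and convex, has a bounded Lipschitz derivative, and satisfies $\omega(p_k)<|q_k|$. Define

$$f(\xi,p,q)=M\big(\xi,\ \phi(\xi,p)+\ell+\theta(q,\omega(p)),\ \omega(p)\big).$$

By the properties above, $f$ is convex, $f\ge\ell$, and $g=\nabla f$ is bounded and locally Lipschitz continuous. For any $\eta>0$, the function $f+\eta\|\cdot\|$ has a minimizer, at which $\|g\|\le\eta$. So $\delta_*=0$.

*The run.* By (25), $h_k-|q_k|\ge|q_k|>\omega(p_k)$. Hence $f=\xi$ near $x_k$, and $g(x_k)=(1,0,0)$. Therefore $y_k=0$, and (3) gives $d_k=(-1,0,0)$ for all $k$.

By (24) and (25), $f=\phi+\ell+|q|$ near $x_k+\alpha d_k$ for every $\alpha\ge\alpha_k$. At these points $g=(c,-b,\mathrm{sign}\,q_k)$, so the test (4) coincides with (21). The line search therefore returns $\alpha_k$, with

$$g(z_k)=(c_k,-b_k,\mathrm{sign}\,q_k).$$

The projection (5) then has step size $t_k$ and gives $x_{k+1}$. Thus the algorithm produces the constructed sequence, and $\|g(z_k)\|\ge1=\|g(x_k)\|$ for all $k$. □

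## 4 Conclusion

For uniformly continuous monotone maps, the MLS projection algorithm needs no solution to exist. It terminates for every positive tolerance exactly when $\inf\|g\|=0$, a condition that is necessary for any algorithm to do so. Its iteration count is controlled by the distance to an approximate solution. With the line search (7), the same condition characterizes $\liminf\|g(x_k)\|=0$. For the original line search, the counterexamples show that the test at $z_k$ is essential and that local Lipschitz continuity is not enough. We have not determined whether the density statement in Theorem 2.6(iii) can be strengthened to $\|g(x_k)\|\to0$.
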